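# Optimal Bounds for Cross-Validation via Loss Stability and VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of $k$-fold cross-validation is known to exceed that of an average of $k$ independent holdout estimates by at most the loss stability $\gamma$ of the learning algorithm. We show that for classification this bound can be improved by a polynomial factor. If the folds have size $n$ and the algorithm selects from a class of VC dimension $d$, then the largest possible excess is of order $\min\{\gamma,(d\gamma^2/n^2)^{1/3},1/n\}$. Our upper and lower bounds agree up to absolute constants for all $n$, $k$, $d$, and $\gamma$. For arbitrary losses we replace $\gamma$ by $\gamma/2$, which is best possible.

## 1. Introduction

Cross-validation lets every labeled example serve both for training and for testing. The data is cut into $k$ folds of size $n$, each fold tests a hypothesis learned from the others, and the $k$ results are averaged. If the results were independent, averaging would divide the variance by $k$. They are dependent, and the basic question is how much this costs.

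Blum, Kalai, and Langford (Blum et al., 1999) showed that the average is never worse than a single holdout estimate, so for bounded losses the cost is $O(1/n)$. Kumar, Lokshtanov, Vassilvitskii, and Vattani (Kumar et al., 2013) proved that the covariance of two folds is at most the *loss stability* $\gamma$ of the algorithm. They also gave a regression problem in which it equals $\gamma/2$.

For classification, the known examples behave differently. The majority rule has covariance of order $\gamma/\sqrt n$ (Nachum et al., 2025). The two-hypothesis lower bound of Kumar et al. also lies a factor $\sqrt n$ below their upper bound. That construction shows that a small VC dimension cannot replace stability, but it leaves open what the two assumptions give together.

We answer this question. For the zero-one loss and VC dimension $d$, the worst-case covariance of two folds is

$$\Theta\left(\min\left\{\gamma,\ \Big(\frac{d\gamma^2}{n^2}\Big)^{1/3},\ \frac1n\right\}\right).$$

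The middle term is new, and it beats both earlier bounds throughout the range $d/n^2\ll\gamma\ll1/\sqrt{dn}$. In the noisy setting with $k$ and $d$ fixed, it gives the full factor-$k$ variance reduction once $\gamma=o(1/\sqrt n)$, where the linear bound needs $\gamma=o(1/n)$. We also halve the bound of Kumar et al. for arbitrary losses, and prove a dimension-free bound that is tight for both examples above. None of these three upper bounds requires the algorithm to be symmetric.

## 2. Related work

Kale, Kumar, and Vassilvitskii (Kale et al., 2011) proposed bounding the covariance of the folds through stability, and Theorem 1 of Kumar et al. (2013) is the result we improve. Bayle, Bayle, Janson, and Mackey (Bayle et al., 2020) proved a related bound for asymmetric algorithms, again linear in $\gamma$. They deduced a central limit theorem when $\gamma=o(1/n)$ relative to the variance of the loss; see also Austern and Zhou (2025). Fava (2026) obtains asymptotic normality for bounded scores from stability $o(1/\sqrt n)$ and a locality condition. There the correlation of the folds remains as a parameter to be estimated. Kearns and Ron (1999) and Anthony and Holden (1998) used the complexity of the hypothesis class to prove sanity-check bounds, which compare cross-validation with the training error.

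Two recent lines of work compute the covariance exactly. Nachum, Urbanke, and Weinberger (Nachum et al., 2025; 2026) do so for the majority rule. They observe that the loss-stability bound is loose for this rule and propose it as a test for future bounds; Section 6 meets that test. Pintelas (2027) expands the covariance of any symmetric algorithm in the Hoeffding decomposition and finds its maximum without a stability constraint. For symmetric algorithms our constant $1/2$ can also be derived from that expansion, and our Theorem 4 adds the stability constraint to his extremal problem. Our main contribution is the classification bound, Theorem 1(b), with its converse, Theorem 3.

## 3. Preliminaries

Examples $z=(x,y)$ are drawn independently from a distribution $\mathcal D$. A hypothesis $h$ has loss $\ell_h(z)$, expected loss $\bar\ell_h=\mathrm E_z[\ell_h(z)]$, and *unbiased loss* $\ell'_h(z)=\ell_h(z)-\bar\ell_h$. Norms of functions of an example are taken with respect to $\mathcal D$.

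The sample $U$ consists of $k\ge2$ folds $T_1,\dots,T_k$ of $n$ examples each, and $m=n(k-1)$. A learning algorithm $\mathcal A$ maps a sequence of $m$ examples to a hypothesis in a set $\mathcal H$. We assume that $\ell_{\mathcal A(T)}(z)$ is jointly measurable and square integrable. Let $h_a=\mathcal A(U\setminus T_a)$, where each training set is presented in an order fixed in advance. The *discrepancies* are

$$\mathtt{disc}_a=\frac1n\sum_{z\in T_a}\ell'_{h_a}(z),\qquad \mathtt{disc}_{\mathtt{cv}}=\frac1k\sum_{a=1}^k\mathtt{disc}_a .$$

Each $\mathtt{disc}_a$ has mean zero and variance $\sigma^2/n$, where $\sigma^2=\mathrm E[\ell'_{\mathcal A(T)}(z)^2]$. Let $C$ be the average of $\mathbf{cov}(\mathtt{disc}_a,\mathtt{disc}_b)$ over all pairs $a\ne b$. Expanding the square gives

$$\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})=\frac1k\mathbf{var}(\mathtt{disc}_1)+\Big(1-\frac1k\Big)C. \tag{1}$$

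In this notation, Kumar et al. proved $C\le\gamma$ for symmetric algorithms. By Cauchy–Schwarz, $|C|\le\mathbf{var}(\mathtt{disc}_1)$, which is at most $1/(4n)$ for losses in $[0,1]$.

For such losses and an integer $d\ge1$, we say that $\mathcal A$ has *dimension at most $d$* if, for every $s$, the sets $\{z:\ell_h(z)>s\}$, $h\in\mathcal H$, form a family of VC dimension at most $d$. For binary classification with the zero-one loss, this means that $\mathcal H$ has VC dimension at most $d$.

We use the packing theorem of Haussler (1995). In a family of sets of VC dimension at most $d$, and for any probability measure $Q$, a subfamily with pairwise $L_1(Q)$ distances greater than $\delta\in(0,1]$ has at most $e(d+1)(2e/\delta)^d\le(4e^2/\delta)^d$ members. Dudley's chaining argument turns this into the following standard inequality, which we prove to fix the constant.

**Lemma 1.** *Let $V\subseteq\{0,1\}^n$ have VC dimension at most $d$, let $\alpha\in\mathbb R^n$, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. Then*

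$$\mathrm E\max_{v\in V}\sum_j\epsilon_j\alpha_jv_j\le\Big(50d\sum_j\alpha_j^2\Big)^{1/2}.$$

*Proof.* Assume $\sum_j\alpha_j^2=1$ and give $V$ the distance $(\sum_j\alpha_j^2|u_j-v_j|)^{1/2}$. Haussler's theorem provides $2^{-i}$-nets $V_i\subseteq V$ with $|V_i|\le(4^{i+1}e^2)^d$, and we can take $|V_0|=1$. For large $i$, every point of $V$ is at distance zero from $V_i$.

Link each point of $V_i$ to a nearest point of $V_{i-1}$. The expected maximum of $N$ random-sign sums, each with coefficient norm at most $r$, is at most $r\sqrt{2\ln N}$. Summing over the levels of links and using Jensen's inequality bounds the left side by

$$\sum_{i\ge1}2^{1-i}\sqrt{2d\,(2+(i+1)\ln4)}\le2\sqrt{2d\,(2+3\ln4)}\le\sqrt{50d}.\qquad\square$$

## 4. Loss stability and influence

We first recall the stability notion. Write $T^{z'}$ for the training sequence $T$ with a uniformly chosen example replaced by $z'$.

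**Definition 1** (Loss stability (Kumar et al., 2013))**.** *For independent $T$, $z'$, and $z$, let*

$$\Delta=\ell'_{\mathcal A(T)}(z)-\ell'_{\mathcal A(T^{z'})}(z).$$

*The loss stability of $\mathcal A$ is $\mathrm{ls}(\mathcal A)=\mathrm E[\Delta^2]$. We call $\mathcal A$ $\gamma$-loss stable when this is at most $\gamma$.*

Only part of $\Delta$ contributes to the covariance, namely the part that survives averaging over the rest of the fold. To isolate it, fix $a\ne b$ and $S=U\setminus(T_a\cup T_b)$. Then $h_a$ is a function of $T_b=(z_1,\dots,z_n)$. Let $\mathrm E_b$ denote expectation over $T_b$.

**Definition 2** (Influence kernel)**.** *For a test example $z$ and a training example $z'$, let*

$$K_{ab}(z,z')=\frac1n\sum_{j=1}^n\mathrm E_b[\ell_{h_a}(z)\mid z_j=z']-\mathrm E_b[\ell_{h_a}(z)].$$

*The influence kernel is $G_{ab}(z,z')=K_{ab}(z,z')-\mathrm E_w[K_{ab}(w,z')]$.*

Equivalently, $G_{ab}$ is $K_{ab}$ with $\ell'$ in place of $\ell$. It depends on $S$ and has mean zero in each argument separately. Now let $(a,b)$ be a uniformly random ordered pair of distinct folds, let $z,z'$ be fresh examples, and put

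$$G=G_{ab}(z,z'),\qquad G^*=G_{ba}(z',z).$$

These two variables have the same distribution. The next identity is an averaged form of Lemma 5 of Kumar et al. (2013).

**Lemma 2.** $C=\mathrm E[GG^*]$.

*Proof.* Fix $a$, $b$, and $S$. Condition on the $i$th example of $T_a$ being $z$ and the $j$th example of $T_b$ being $z'$. Then $\ell'_{h_a}(z)$ depends only on the rest of $T_b$, and $\ell'_{h_b}(z')$ only on the rest of $T_a$, so they are independent. Averaging the product of their conditional means over $i,j,z,z'$ gives

$$\mathrm E[\mathtt{disc}_a\mathtt{disc}_b\mid S]=\mathrm E_{z,z'}\big[(G_{ab}(z,z')+e_{ab}(z))\,(G_{ba}(z',z)+e_{ba}(z'))\big],$$

where $e_{ab}(z)=\mathrm E_b[\ell'_{h_a}(z)]$. The functions $e_{ab}$ and $e_{ba}$ have mean zero, and the kernels have mean zero in each argument. Hence only the product of the two kernels contributes. □

Loss stability controls the second moment of $G$. For the zero-one loss it also controls the first moment, on the same scale.

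**Lemma 3.** *We have $\mathrm E[G^2]\le\mathrm{ls}(\mathcal A)/2$ and $\mathrm E|G|\le\mathrm E|\Delta|$. If the loss takes values in $\{0,1\}$, then $\mathrm E|\Delta|\le2\,\mathrm{ls}(\mathcal A)$.*

*Proof.* Choose a uniform position in $T_b$. Let $h'$ and $h''$ be the values of $h_a$ when this position holds fresh examples $z'$ and $z''$, respectively. Given $a$, the position is uniform among the $m$ training positions. We may therefore take $\Delta=\ell'_{h'}(z)-\ell'_{h''}(z)$, and then

$$\mathrm E[\Delta\mid a,b,S,z,z',z'']=G_{ab}(z,z')-G_{ab}(z,z'').$$

The right side has second moment $2\mathrm E[G^2]$, so Jensen's inequality gives the first claim. Averaging over $z''$ yields

$$G=\mathrm E[\Delta\mid a,b,S,z,z'], \tag{2}$$

which gives the second.

For the third, fix $h',h''$ and let $q=\ell_{h'}-\ell_{h''}$, so that $\Delta=q(z)-\mathrm E_w[q(w)]$. Since $q$ is integer valued,

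$$\mathrm E_z|\Delta|\le\mathrm E_{z,w}|q(z)-q(w)|\le\mathrm E_{z,w}[(q(z)-q(w))^2]=2\mathrm E_z[\Delta^2].\qquad\square$$

## 5. Cross-validation from loss stability and VC dimension

We can now state the main theorem.

**Theorem 1.** *Let $\mathcal A$ be $\gamma$-loss stable.*

*(a) For every loss, $|C|\le\gamma/2$.*

*(b) If the loss takes values in $\{0,1\}$ and $\mathcal A$ has dimension at most $d$, then $|C|\le15(d\gamma^2/n^2)^{1/3}$. Consequently,*

$$\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})\le\frac1k\mathbf{var}(\mathtt{disc}_1)+\Big(1-\frac1k\Big)\min\left\{\frac\gamma2,\ 15\Big(\frac{d\gamma^2}{n^2}\Big)^{1/3},\ \frac1{4n}\right\}.$$

The proof rests on the following lemma. Its first part says that a typical training example has little influence on any fixed test example. Its second part says that only a factor $O(d)$ is lost when the test example is chosen after seeing the training example.

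**Lemma 4.** *Let the loss take values in $[0,1]$, and fix $a$, $b$, and $S$.*

*(i) For every $z$, $\mathrm E_{z'}[K_{ab}(z,z')^2]\le1/(4n)$ and $\mathrm E_{z'}[G_{ab}(z,z')^2]\le1/n$.*

*(ii) If $\mathcal A$ has dimension at most $d$, then $\mathrm E_{z'}\big[\|G_{ab}(\cdot,z')\|_\infty^2\big]\le800\,d/n$.*

*Proof.* Write $K=K_{ab}$. For a bounded function $\varphi$, let $\nu(\varphi)=\frac1n\sum_j\varphi(z_j)-\mathrm E_w[\varphi(w)]$ be its sampling error on $T_b$. By Definition 2,

$$\mathrm E_{z'}[K(z,z')\varphi(z')]=\mathrm E_b[\ell_{h_a}(z)\,\nu(\varphi)]. \tag{3}$$

(i) Take $\varphi=K(z,\cdot)$. Since $\nu(\varphi)$ has mean zero and variance at most $\|\varphi\|_2^2/n$,

$$\|\varphi\|_2^2=\mathrm E_b\big[(\ell_{h_a}(z)-\tfrac12)\,\nu(\varphi)\big]\le\frac{\|\varphi\|_2}{2\sqrt n}.$$

This is the bound for $K$. The bound for $G_{ab}$ follows by Minkowski's inequality.

(ii) Fix a finite set $W$ of test examples. Let $\pi(z')\in W$ maximize $|K(w,z')|$ over $w\in W$, with ties broken in a fixed order, and let $\alpha(z')=K(\pi(z'),z')$. Neither $\pi$ nor $\alpha$ depends on $T_b$. Apply (3) with $z=w$ and $\varphi=\alpha\cdot\mathbf 1[\pi=w]$, and sum over $w\in W$. By linearity of $\nu$,

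$$\|\alpha\|_2^2=\mathrm E_b\big[\nu\big(\alpha\cdot(\ell_{h_a}\circ\pi)\big)\big]\le\int_0^1\mathrm E_b\Big[\max_{v\in V_s}\nu(\alpha v)\Big]ds,$$

where $V_s=\{\mathbf 1[\ell_h\circ\pi>s]:h\in\mathcal H\}$ and we used $\ell_h=\int_0^1\mathbf 1[\ell_h>s]\,ds$.

The class $V_s$ is finite because $W$ is. Its VC dimension is at most $d$, since $\pi$ maps a set shattered by $V_s$ injectively to a set shattered by the sets $\{\ell_h>s\}$. Symmetrization, Lemma 1, and Jensen's inequality give

$$\mathrm E_b\max_{v\in V_s}\nu(\alpha v)\le\frac2n\,\mathrm E\max_{v\in V_s}\sum_j\epsilon_j\alpha(z_j)v(z_j)\le\sqrt{\frac{200d}{n}}\,\|\alpha\|_2 .$$

Therefore, for every finite $W$,

$$\mathrm E_{z'}\max_{w\in W}K(w,z')^2=\|\alpha\|_2^2\le\frac{200d}{n}.$$

Now let $W$ consist of the first $N$ terms of an i.i.d. sequence from $\mathcal D$. For each $z'$, the maximum increases almost surely to $\|K(\cdot,z')\|_\infty^2$ as $N\to\infty$. Monotone convergence gives $\mathrm E_{z'}\|K(\cdot,z')\|_\infty^2\le200d/n$. Finally, $\|G_{ab}(\cdot,z')\|_\infty\le2\|K(\cdot,z')\|_\infty$. □

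The test example of $G$ is the training example of $G^*$. This lets us apply one part of Lemma 4 to each factor.

*Proof of Theorem 1.* By Lemmas 2 and 3 and Cauchy–Schwarz, $|C|\le\mathrm E[G^2]\le\gamma/2$. This proves (a).

For (b), integrate over $z$ first and use Lemma 4:

$$\mathrm E[(GG^*)^2]\le\mathrm E_{a,b,S,z'}\Big[\|G_{ab}(\cdot,z')\|_\infty^2\;\mathrm E_z[G_{ba}(z',z)^2]\Big]\le\frac{800d}{n^2}.$$

Cauchy–Schwarz also gives $\mathrm E[|GG^*|^{1/2}]\le\mathrm E|G|$. By Hölder's inequality with exponents $3/2$ and $3$,

$$|C|\le\mathrm E|GG^*|\le\big(\mathrm E[|GG^*|^{1/2}]\big)^{2/3}\big(\mathrm E[(GG^*)^2]\big)^{1/3}\le\left(\frac{800\,d\,(\mathrm E|G|)^2}{n^2}\right)^{1/3}. \tag{4}$$

Lemma 3 gives $\mathrm E|G|\le2\gamma$, and $3200<15^3$. The variance bound now follows from (1). □

The zero-one assumption entered only in the last step. For any loss in $[0,1]$, inequality (4) gives $|C|\le10(d\beta^2/n^2)^{1/3}$ with $\beta=\mathrm E|\Delta|$. Theorem 1 also covers randomized algorithms: use the same seed for both runs in Definition 1, and include the seeds of all folds in $S$.

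## 6. Is the dimension always needed?

The dimension can be dropped when the algorithm's instability comes from rare but large changes. Call $\mathcal A$ *$\delta$-separated* if, for all $h,h'\in\mathcal H$, the variance $\mathbf{var}_z(\ell_h(z)-\ell_{h'}(z))$ is either zero or at least $\delta$.

**Theorem 2.** *If the loss takes values in $[0,1]$, then*

$$|C|\le\frac1{2\sqrt n}\,\mathrm E\Big[\sqrt{\mathrm E_z[\Delta^2]}\Big].$$

*In particular, a $\gamma$-loss stable, $\delta$-separated algorithm has $|C|\le\gamma/(2\sqrt{\delta n})$.*

*Proof.* The difference $G_{ba}(z',z)-K_{ba}(z',z)$ does not depend on $z'$, and $G_{ab}(z,z')$ has mean zero in $z'$. Hence Lemma 2 gives $C=\mathrm E[G_{ab}(z,z')K_{ba}(z',z)]$. By Cauchy–Schwarz in $z$ and Lemma 4(i),

$$|C|\le\frac{1}{2\sqrt n}\,\mathrm E\|G_{ab}(\cdot,z')\|_2 .$$

The first claim follows from (2) and Minkowski's inequality. Under separation, $\sqrt{\mathrm E_z[\Delta^2]}\le\mathrm E_z[\Delta^2]/\sqrt\delta$, which gives the second. □

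Consider the majority rule with uniformly random labels. It is $1$-separated. Its loss stability is the probability that one replacement changes the majority, which is $O(1/\sqrt m)$. Theorem 2 gives $\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})=O(1/(n\sqrt k))$, the order that Nachum et al. (2025) obtain by direct computation.

The algorithms in Theorem 2 of Kumar et al. (2013) are also $1$-separated once their loss is rescaled to $\{0,1\}$. They have a parameter $t$ with $4\sqrt n\le t\le\sqrt{n(k-2)}/2$, and loss stability $O(1/t)$. We obtain $\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})=O(1/(t\sqrt n))$, which matches the lower bound given there for every such $t$.

## 7. Optimality

We show that Theorem 1(b) has the right order for all values of the parameters. We then turn to real-valued losses.

**Classification.** The construction adapts the square-wave algorithm of Kumar et al. (2013). We run one copy on each of $d$ inputs and tune the probability of these inputs.

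**Theorem 3.** *Let $n,d\ge1$, $k\ge2$, $\gamma>0$, and $\mu=\min\{\gamma,(d\gamma^2/n^2)^{1/3},1/n\}$. There is a binary classification problem with the zero-one loss, and a deterministic, symmetric, $\gamma$-loss stable algorithm of dimension at most $d$, such that*

$$\mathbf{var}(\mathtt{disc}_1)=\frac1{4n}\qquad\text{and}\qquad C\ge\frac{\mu}{12100}.$$

*Hence the worst-case value of $\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})$ under the hypotheses of Theorem 1(b) is $\Theta(1/(nk)+\mu)$.*

*Proof.* For $d\ge n$ we have $\mu=\min\{\gamma,1/n\}$, so we may assume $d\le n$. Let $\kappa=1/55$ and define $p>0$ by

$$d\min\{p^2,p/n\}=\kappa\mu .$$

Then $dp=\max\{\sqrt{\kappa\mu d},\kappa\mu n\}<1$. Put $\lambda=\max\{1,np\}$ and $L=\lceil\sqrt{5\lambda}\rceil$, so that

$$dp^2/\lambda=\kappa\mu,\qquad5\lambda\le L^2\le11\lambda .$$

The input $x$ takes each value in $\{1,\dots,d\}$ with probability $p$ and equals $0$ otherwise. The label $y$ is an independent uniform sign. Let $\xi_j(x,y)=y\,\mathbf 1[x=j]$, and write $\xi_j(T)=\sum_{z\in T}\xi_j(z)$.

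Let $f:\mathbb Z\to\{\pm1\}$ have period $4L$, with value $1$ on $0,\dots,2L-1$ and value $-1$ on $2L,\dots,4L-1$. For $\theta\in\{0,\dots,4L-1\}$, the algorithm $\mathcal A_\theta$ outputs

$$h(0)=1,\qquad h(j)=f(\theta+\xi_j(T))\quad(1\le j\le d).$$

It is symmetric and has dimension at most $d$. Since $\ell'_h(x,y)=-yh(x)/2$, we have $\mathbf{var}(\mathtt{disc}_1)=1/(4n)$. We analyze a uniformly random $\theta$ and then fix a good value.

We begin with stability. Here $\Delta^2$ indicates whether the replacement changes the prediction at $x$. We have $\Pr_\theta[f(\theta+u)\ne f(\theta+v)]\le|u-v|/(2L)$ and $\mathrm E|\xi_j(z)-\xi_j(z')|\le2p$. Therefore

$$\mathrm E_\theta[\mathrm{ls}(\mathcal A_\theta)]\le\frac{dp^2}{L}\le\kappa\mu\sqrt\lambda\le\kappa\gamma. \tag{5}$$

The last step is clear if $\lambda=1$. Otherwise $\lambda=np=\kappa\mu n^2/d$, so $\mu^2\lambda\le\mu^3n^2/d\le\gamma^2$.

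Next we compute the covariance $C_\theta$. We have $\mathtt{disc}_a=-\frac1{2n}\sum_{j=0}^d\xi_j(T_a)h_a(j)$. Given $S=U\setminus(T_1\cup T_2)$, the folds $T_1$ and $T_2$ are independent and identically distributed. Thus

$$C_\theta=\frac14\sum_{i,j=0}^d\mathrm E_S[B_{ij}B_{ji}],\qquad B_{ij}=\frac1n\mathrm E[\xi_i(T_1)h_2(j)\mid S].$$

Flipping the labels of the examples of $T_1$ with input $i$ shows that $B_{ij}=0$ unless $i=j\ge1$. For $j\ge1$, exchangeability of $T_1$ gives

$$B_{jj}=\frac p2F(\theta+\xi_j(S)),\qquad F(u)=\mathrm E[f(u+X+1)-f(u+X-1)],$$

where $X$ is a sum of $n-1$ independent copies of $\xi_j(z)$. In particular $|B_{jj}|\le p$. Cauchy–Schwarz applied to the definition gives $|B_{jj}|\le\sqrt{p/n}$. So for every $\theta$,

$$0\le C_\theta\le\kappa\mu/4. \tag{6}$$

For a lower bound we use Fourier analysis modulo $4L$. Let $\omega=\pi/(2L)$. The normalized Fourier coefficients of $f$ at the frequencies $\pm\omega$ have modulus $1/(2L\sin(\omega/2))\ge2/\pi$. Passing from $f$ to $F$ multiplies this modulus by

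$$2\sin\omega\cdot\big(1-p(1-\cos\omega)\big)^{n-1}.$$

Now $\sin\omega\ge1/L$ and $p(1-\cos\omega)\le p\pi^2/(8L^2)\le1/(4n)$. Also $(1-\frac1{4n})^{2(n-1)}\ge\frac12$. Parseval's identity therefore gives

$$\mathrm E_\theta[F(\theta)^2]\ge2\cdot\frac4{\pi^2}\cdot\frac4{L^2}\cdot\frac12=\frac{16}{\pi^2L^2}.$$

Since $\theta+\xi_j(S)$ is uniform modulo $4L$,

$$\mathrm E_\theta[C_\theta]=\frac{dp^2}{16}\mathrm E_\theta[F(\theta)^2]\ge\frac{dp^2}{\pi^2L^2}\ge\frac{\kappa\mu}{110}. \tag{7}$$

By (5) and Markov's inequality, $\mathrm{ls}(\mathcal A_\theta)>\gamma$ with probability at most $\kappa$. Together with (6) and (7), this yields

$$\mathrm E_\theta\big[C_\theta\,\mathbf 1[\mathrm{ls}(\mathcal A_\theta)\le\gamma]\big]\ge\frac{\kappa\mu}{110}-\frac{\kappa^2\mu}4=\frac\mu{12100}.$$

Some $\theta$ thus satisfies both requirements. □

**Regression.** Theorem 1(b) fails for general bounded losses. Take a single input, uniform labels $y\in\{\pm1\}$, the prediction $h=\sin(\omega\sum_iy_i)$, and the loss $|y-h|/2$. The dimension is at most $2$. Given $0<\gamma\le1/(4n)$, choose $\omega\in(0,\pi/4]$ with $\sin^2\omega=2\gamma$.

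A replacement changes a label with probability $1/2$, and then moves $h$ by at most $2\sin\omega$. So the algorithm is $\gamma$-loss stable. If $s$ is the sum of the labels in $S$, the covariance computation above gives

$$C=\tfrac14\sin^2\omega\,\cos^{2(n-1)}\omega\;\mathrm E[\cos^2(\omega s)]\ge\frac\gamma4(1-2\gamma)^{n-1}\ge\frac\gamma8,$$

where we used $\mathrm E[\cos^2(\omega s)]=\frac12(1+\cos^{m-n}2\omega)\ge\frac12$.

For unrestricted losses, the worst case can be found exactly. Let

$$c_0=0,\qquad c_r=\binom{m-n}{r-1}\Big/\binom mr\quad(1\le r\le m).$$

Let $\Phi$ interpolate the points $(r,c_r)$ linearly on $[0,k-1]$ and equal $c_{k-1}$ afterwards.

**Theorem 4.** *Fix $n$, $k$, and $\sigma,\gamma>0$. Over all distributions, losses, and symmetric $\gamma$-loss stable algorithms with $\mathbf{var}(\mathtt{disc}_1)=\sigma^2/n$, the maximum of $C$ is*

$$\sigma^2\,\Phi\Big(\frac{m\gamma}{2\sigma^2}\Big).$$

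*This equals $\gamma/2$ whenever $\gamma\le2\sigma^2/m$.*

*Proof.* As in Pintelas (2027), we use the decomposition of Hoeffding (1948),

$$\ell'_{\mathcal A(T)}(z)=\sum_{I\subseteq T}g_{|I|}(z;I).$$

Here $g_r$ is symmetric in its $r$ training arguments and has mean zero in each, so the terms are orthogonal. By Definition 2, $G_{ab}(z,z')=\sum_{I\subseteq S}g_{|I|+1}(z;I\cup\{z'\})$. With $v_r=\binom mr\mathrm E[g_r^2]$, orthogonality gives

$$\sigma^2=\sum_rv_r,\qquad\mathrm{ls}(\mathcal A)=\frac2m\sum_rrv_r,\qquad\mathrm E[G^2]=\sum_rc_rv_r .$$

Write $c_r=rw_r/m$, where $w_r=\binom{m-n}{r-1}/\binom{m-1}{r-1}$ is nonincreasing and $w_1=1$. Then $c_1-c_0=1/m$, and for $1\le r<m$,

$$c_{r+1}-c_r=\frac{w_r}m\Big(1-\frac{(r+1)(n-1)}{m-r}\Big).$$

The bracket is at most $1$ and nonincreasing in $r$. It is positive for $r\le k-2$ and nonpositive afterwards. Hence $\Phi$ is concave and nondecreasing, and $c_r\le\Phi(r)$ for all $r$. By Lemma 2 and Jensen's inequality,

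$$C\le\mathrm E[G^2]\le\sigma^2\Phi\Big(\frac{m\gamma}{2\sigma^2}\Big).$$

For equality we mix two of Pintelas's parity rules. Let $t=\min\{m\gamma/(2\sigma^2),k-1\}$. Choose weights $v_r\ge0$ supported on $\{\lfloor t\rfloor,\lceil t\rceil\}$ with $\sum v_r=\sigma^2$ and $\sum rv_r=\sigma^2t$. Let the labels be $y=R\eta$ for uniform signs $\eta$, and predict

$$h=-\sum_r\sqrt{v_r\Big/\binom mr}\ \sum_{|I|=r}\prod_{i\in I}\eta_i,$$

where $R$ is the largest possible value of $|h|$. The absolute loss is $|y-h|=R-\eta h$, so its decomposition has the chosen weights. The kernel is symmetric in $z$ and $z'$. Thus $C=\mathrm E[G^2]=\sigma^2\Phi(t)$, which is the claimed value. □

## 8. Noisy setting

We finish by determining how much stability a classifier needs when the holdout variance is of order $1/n$, as it is under label noise. We use the volatility condition of Kale et al. (2011), with its constant made explicit.

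**Definition 3.** *An instance is $\tau$-volatile if $\mathbf{var}(\mathtt{disc}_1)\ge\tau/n$.*

Define $\rho$ and $\gamma^*$ by

$$\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})=\frac{1+\rho}k\,\mathbf{var}(\mathtt{disc}_1),\qquad\gamma^*=\max\left\{\frac1{nk},\ \frac1{\sqrt{dnk^3}}\right\}.$$

**Corollary 1.** *Consider the zero-one loss and $t\gamma^*$-loss stable algorithms of dimension at most $d$. Every $\tau$-volatile instance satisfies*

$$|\rho|\le\frac{15}{\tau}\max\{t,t^{2/3}\}.$$

*For every $0<t\le k$, some $\frac14$-volatile instance satisfies $\rho\ge\min\{t,t^{2/3}\}/6050$.*

*Proof.* By (1), $\rho=(k-1)C/\mathbf{var}(\mathtt{disc}_1)$. If $\gamma^*=1/(nk)$, Theorem 1(a) gives $nk|C|\le t/2$. Otherwise Theorem 1(b) gives $nk|C|\le15t^{2/3}$. For the converse, apply Theorem 3 with $\gamma=t\gamma^*$, for which $\mu\ge\min\{t,t^{2/3}\}/(nk)$. □

In an $\Omega(1)$-volatile setting, the variance ratio $(1+o(1))/k$ is therefore guaranteed exactly when $\gamma=o(\gamma^*)$. The linear bound requires $\gamma=o(1/(nk))$, which is more demanding by a factor $\sqrt{n/(dk)}$ when $dk\le n$. In the same range, an $O(1/m)$-loss stable classifier has $|\rho|=O((dk/n)^{1/3})$, where the linear bound gives only $\rho=O(1)$.

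## 9. Conclusions

Loss stability and VC dimension together determine the worst-case variance of cross-validation for classifiers, up to absolute constants. The gain over the linear bound is polynomial when the folds are large compared with the dimension. When $d\ge n$, which includes leave-one-out, Theorem 3 shows that the earlier bounds already have the right order. Our constants for classification are far apart, and we have not tried to optimize them. It would also be useful to know whether the condition $\gamma=o(\gamma^*)$ suffices for asymptotically exact confidence intervals.
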